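# Weighted Data Selection: Sharp Polynomial-Time Approximation Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

How good a reweighted training set can be found efficiently? For least squares in $\mathbb R^d$ with the minimum-norm learner and a budget of $d+s$ examples, we determine the best polynomial-time approximation factor, including its leading constant, whenever $s=o(d)$. Unless $\mathrm P=\mathrm{NP}$, it is $(1+o(1))\,d/(4s)$ for $s\ge1$ and $(1+o(1))\,d$ for $s=0$. Interpolation, sparsification, and circuit contraction give a deterministic algorithm that attains these factors against the full-data optimum. The simplex-block conjecture for intermediate budgets therefore holds to leading order. Two reductions show that a smaller leading constant is NP-hard to achieve, even when $d+\min\{s,1\}$ examples suffice for risk ratio $1+2^{-d}$. In particular, volume sampling has the asymptotically optimal approximation factor at budget $d$.

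## 1 Introduction

A data selector keeps a few examples, weights them, and passes them to a prescribed learner. The returned predictor is judged on all the data. For minimum-norm least squares, $d$ examples lose a factor of $d+1$ in the worst case, and $2d$ examples lose nothing [12].

The worst-case ratio describes datasets that have no good small support. Many datasets do have one, and on them a selector might hope to compete with the best available support. We show that, in general, this hope fails to leading order. The worst-case ratio is attainable in polynomial time, and beating it is NP-hard even on datasets that admit almost lossless selection.

**Earlier results and what is added.** Hanneke, Moran, Shlimovich, and Yehudayoff [13] asked for the worst-case ratio between budgets $d$ and $2d$. Zhang [18] proved a lower bound from orthogonal simplex blocks and conjectured that it is exact. That paper settles budget $2d-1$ and dimensions up to four, using procedures that are polynomial for fixed dimension. Liu and Wang [16], whose work is our starting point, settle all budgets from $\lceil3d/2\rceil$ upward and budget six in dimension five. They set running time aside. Our results concern the lower end of the interval, where the ratio is unbounded.

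| Question at budget $d+s$, $s=o(d)$ | Earlier work | This paper |
|---|---|---|
| Worst-case lower bound, $s\ge1$ | $d/(4s)$ from blocks [18] | Matched asymptotically |
| Efficient upper bound, $s\ge1$ | $d+1$ [9]; order $(d/s)^2$ [6] | $(1+o(1))\,d/(4s)$ |
| Hardness, $s\ge1$ | None known to us | $(1-\varepsilon)\,d/(4s)$ |
| Hardness, $s=0$ | None known to us | $(1-\varepsilon)\,d$ |

**A sparse-residual viewpoint.** Deleting the $s$ largest entries of a vector $e$ leaves Euclidean norm at most $\|e\|_1/(2\sqrt s)$ [10, Theorem 2.5]. We prove a training analogue in which each extra example removes one positive circuit from the residual vector. Its last step adapts the mean-zero vertex mixture that Liu and Wang use for circuits of rank two. A separate descent supplies a residual vector whose $\ell_1$ norm is controlled by the dimension instead of the number of examples.

**Relation to sampling and inapproximability.** Coresets and active regression give risk close to optimal when the budget is a large multiple of $d$ [6, 8]. Borodow [5] studies efficient unweighted selection for large budgets and bounded leverage. Here the budget exceeds $d$ only slightly. Our conclusion is a form of approximation resistance [14]: the promise of an almost perfect solution does not improve the efficiently attainable guarantee.

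## 2 Problem and sharp approximation laws

A dataset is $D=\{(x_i,y_i,p_i)\}_{i=1}^N$, with $x_i\in\mathbb R^d$, $y_i\in\mathbb R$, and positive $p_i$ summing to one. Put

$$r_i(w)=y_i-x_i^\top w,\qquad L_D(w)=\sum_ip_ir_i(w)^2,\qquad L^\star=\min_wL_D(w).$$

A *selection* is a nonzero vector $q\ge0$; its normalization is irrelevant. Its fit $\widehat w(q)$ is the minimum-norm minimizer of $\sum_iq_ir_i(w)^2$. Define

$$\mathrm{OPT}_D(n)=\inf_{|\operatorname{supp}q|\le n}L_D(\widehat w(q)),\qquad \Gamma_d(n)=\sup_{D:\,L^\star>0}\frac{\mathrm{OPT}_D(n)}{L^\star}.$$

Running times refer to rational inputs written in binary. The threshold is

$$T(d,0)=d,\qquad T(d,s)=\frac d{4s}\quad(s\ge1).$$

**Theorem 1 (Efficient selection law).** For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for every dataset and every integer $0\le s\le d$, some selection of at most $d+s$ examples satisfies

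$$L_D(\widehat w(q))\le\bigl((1+\varepsilon)T(d,s)+C_\varepsilon\bigr)L^\star.$$

Its features span the full feature space. For rational data it can be found in deterministic polynomial time.

**Theorem 2 (Matching hardness law).** For every $\varepsilon\in(0,1)$ there is $A$ with the following property. Let $s=s(d)$ be any integer function, computable in time polynomial in $d$, with $0\le s\le d/A$. For uniformly weighted rational datasets with $L^\star>0$, it is NP-hard to distinguish

$$\mathrm{OPT}_D\bigl(d+\min\{s,1\}\bigr)\le(1+2^{-d})L^\star$$

from

$$\mathrm{OPT}_D(d+s)\ge(1-\varepsilon)\,T(d,s)\,L^\star.$$

Thus hardness persists when an algorithm may use $d+s$ examples but is compared with the best $d+1$.

### 2.1 Consequences for intermediate budgets

An algorithm has *approximation factor* $\alpha$ if its selected risk is always at most $\alpha\,\mathrm{OPT}_D(d+s)$.

**Corollary 3 (Approximation threshold).** Let $s(d)=o(d)$ be computable in time polynomial in $d$, and fix $\varepsilon>0$. For all large $d$, factor $(1+\varepsilon)T(d,s)$ is attainable in polynomial time. Factor $(1-\varepsilon)T(d,s)$ is not, unless $\mathrm P=\mathrm{NP}$.

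*Proof.* Apply both theorems with $\varepsilon/2$. Use $L^\star\le\mathrm{OPT}_D(d+s)$, $T(d,s)\to\infty$, and the fact that the risk of a rational selection can be computed exactly in polynomial time. ∎

The block lower bound [18; see also 16] is

$$\Gamma_d(d+s)\ge1+\Phi_{d,s},\qquad \Phi_{d,s}=\max_{\substack{k>s,\ a_j\in\mathbb N_{>0}\\a_1+\dots+a_k=d}}\frac{k-s}{\sum_ja_j^{-1}}.$$

For $1\le s\le d/2$, a balanced partition into $2s$ parts gives $\Phi_{d,s}\ge d/(4s)-1/2$. Theorem 1 therefore yields, without any complexity assumption,

$$\Gamma_d(d+s)=(1+o(1))(1+\Phi_{d,s})\qquad\text{as }d/s\to\infty.$$

### 2.2 Proof routes

Section 3 first bounds the selected risk by the $\ell_1$ norm of a residual vector. It then interpolates and rescales rows until that norm is at most about $\sqrt{dL^\star}$. Section 4 adds rows of negligible loss to simplex blocks. Those rows help the selector substantially only when a Boolean formula is satisfiable.

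Throughout the proofs, $\epsilon\le1/10$ is a small positive rational, and the constants in $O(\epsilon)$ are absolute.

### 2.3 Flats and the training interface

For Theorem 1 we may assume that the features span $\mathbb R^d$ and that $L^\star>0$. Indeed, a selection spanning the observed features determines all predictions, so we can pass to a maximal independent set of feature columns. Rank zero is trivial. If $L^\star=0$, any basis of rows is exact.

Call $w$ *$n$-realizable* if there are a spanning set $S$ of at most $n$ rows and a relation $\sum_{i\in S}\gamma_ix_i=0$ such that $\gamma_ir_i(w)>0$ whenever $i\in S$ and $r_i(w)\ne0$. The next lemma is a version of the penalty limits in [16, 18].

**Lemma 4 (From signs to a fit).** An $n$-realizable point is a limit of fits of full-rank selections with at most $n$ rows.

*Proof.* Let $Z=\{i\in S:r_i(w)=0\}$. Put $q_i=M\ge1$ on $Z$ and $q_i=\gamma_i/r_i(w)$ on $S\setminus Z$. For $u=\widehat w(q)-w$, the normal equations read

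$$\sum_{i\in S}q_ix_ix_i^\top u=-\sum_{i\in Z}\gamma_ix_i.$$

Multiplying by $u^\top$ and applying Cauchy–Schwarz gives

$$\sum_{i\in S}q_i(x_i^\top u)^2\le\|\gamma\|^2/M.\tag{1}$$

The left side dominates a fixed positive definite form in $u$. Let $M\to\infty$. ∎

A *flat* is a set $F=\{w:r_j(w)=0\text{ for }j\in J\}$, where the features indexed by $J$ are independent. Let $m=\dim F\ge1$, let $w_F$ minimize $L_D$ on $F$, and put $L=L_D(w_F)$. Choose affine coordinates $z\in\mathbb R^m$ on $F$ in which $L_D=L+\|z\|^2$.

A row is *live* if its residual is not constant on $F$. For each live row write

$$\sqrt{p_i}\,r_i=\pm\sqrt{c_i}\,(h_i-u_i^\top z),\qquad c_i>0,\quad h_i\ge0,\quad\|u_i\|=1.$$

Summing over live rows,

$$\sum_ic_iu_iu_i^\top=I_m,\qquad\sum_ic_i=m,\qquad\sum_ic_ih_i^2\le L.\tag{2}$$

Interpolating a live row $i$ gives a flat $F_i$ with optimum $z=h_iu_i$ and optimal risk $L+h_i^2$.

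By (2), some $h_i^2$ is at most $L/m$. Repeatedly interpolating such a row gives a basis with risk at most $L^\star\prod_{m=1}^d(1+1/m)=(d+1)L^\star$. This recovers the known factor [9] and proves Theorem 1 for $s=0$. It also disposes of bounded $d$.

## 3 The geometry behind the algorithm

### 3.1 First mechanism: circuit contraction and the constant $1/4$

A *positive circuit modulo a subspace $P$* is a minimal nonempty set of rows with a strictly positive linear combination in $P$. Adding such a set $B$ to $P$ raises the dimension by $|B|-1$. A single row lying in $P$ counts as a circuit. Every nonnegative relation modulo $P$ is a sum of circuit relations, since these generate the extreme rays of the cone of nonnegative relations.

**Proposition 5 (Selection from an $\ell_1$ bound).** Let $F$ be a flat defined by $J$, and let $w^0\in F$. Give some rows scales $\omega_i>0$, and suppose that these rows together with $J$ span $\mathbb R^d$. Write $e(w)=(\omega_ir_i(w))_i$ and $e=e(w^0)$. For every $s\ge1$, there is a $(d+s)$-realizable $w\in F$ with

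$$\|e(w)\|_2\le(1+2\epsilon)\frac{\|e\|_1}{2\sqrt s}+(1+\epsilon^{-1})\|e\|_2.$$

*Proof.* Negating $(x_i,y_i)$ changes no objective, so assume $e\ge0$. If $e=0$, take $w^0$ and a basis of interpolated rows.

*Finding a positive relation.* Put $\rho=\|e\|_2^2/(\epsilon^2\|e\|_1)$. Minimize the elastic-net objective [19]

$$\rho\sum_ie_i(w)+\tfrac12\|e(w)\|_2^2\qquad\text{over }w\in F,\ e(w)\ge0.$$

Let $w^1$ be the minimizer and $b=e(w^1)$. The optimality conditions give a vector $g$ such that $\langle g,e(w)\rangle$ is constant on $F$ and

$$g_i\le\rho+b_i,\qquad\text{with equality when }b_i>0.$$

Consequently

$$\|b\|_2^2\le\langle g,b\rangle=\langle g,e\rangle\le\rho\|e\|_1+\|b\|_2\|e\|_2.$$

Solving this quadratic inequality and substituting back gives

$$\|b\|_2\le(1+\epsilon^{-1})\|e\|_2,\qquad\Lambda:=\frac{\langle g,b\rangle}\rho\le(1+2\epsilon)\|e\|_1.\tag{3}$$

*Contracting circuits.* Extend $J$ to a maximal independent subset $S_0$ of $J\cup\{i:b_i=0\}$, and put $I_0=\{i:b_i>0\}$. At each stage $t$, let $P_t$ be the span of the features in $S_t$.

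Initially $g|_{I_0}$ is a strictly positive relation among the vectors $\omega_ix_i$ modulo $P_0$. We maintain a decomposition

$$g|_{I_t}=\sum_Bg^B$$

into positive circuit relations modulo $P_t$. Let $B_t$ maximize $\sum_{i\in B}b_i$ among the circuits in this decomposition, and call the maximum $\sigma_t$. For $t<s$, set

$$S_{t+1}=S_t\cup B_t,\qquad I_{t+1}=I_t\setminus B_t.$$

Each $g^B$ restricts to a nonnegative relation on $I_{t+1}$ modulo $P_{t+1}$. Decompose these restrictions to obtain the next list. Every new circuit is contained in an old one, so

$$\sigma_0\ge\sigma_1\ge\dots\ge\sigma_s.$$

If $I_t$ becomes empty, use $B_t=\varnothing$ and $\sigma_t=0$ from then on.

*Rounding the other rows.* Consider

$$\mathcal P=\{w\in w^1+P_s^\perp:\ e_i(w)\ge0\text{ for }i\in I_s\}.$$

On this set each $\langle g^B,e(w)\rangle$ equals $\langle g^B,b\rangle$. Since the rows in $I_s$ span modulo $P_s$, the set is a bounded polytope. Write $w^1$ as the mean of a random vertex $w$.

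Nonnegativity gives $g_i^Be_i(w)\le\langle g^B,b\rangle$, and $\mathbb E\,e_i(w)=b_i$. Hence

$$g_i^B\,\mathbb E\,e_i(w)^2\le\langle g^B,b\rangle\,b_i.$$

Sum over $B$ and $i\in B$, and use $g_i\ge\rho$ on $I_0$:

$$\mathbb E\sum_{i\in I_s}e_i(w)^2\le\frac{\sigma_s}\rho\sum_{i\in I_s}g_ib_i\le\sigma_s(\Lambda-s\sigma_s)\le\frac{\Lambda^2}{4s}.\tag{4}$$

Fix a vertex satisfying this bound. Rows outside $I_s$ lie in $P_s$ and keep the scaled residuals $b_i$. Thus (3) and (4) give the stated inequality.

*Realizing the vertex.* The vertex interpolates $d-\dim P_s$ rows that are independent modulo $P_s$. Together with $S_s$, they form a spanning set of at most $d+s$ rows.

The relation on $B_t$ extends to an exact relation $\gamma^t$ on $S_t\cup B_t$ that is positive on $B_t$. For small $\tau>0$, the relation $\sum_{t<s}\tau^t\gamma^t$ is positive on all the contracted circuits. Their rows have positive residuals, and every other selected row has residual zero. So $w$ is $(d+s)$-realizable. ∎

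### 3.2 Second mechanism: descent to a stable flat

With the original scales $\omega_i=\sqrt{p_i}$, the norm $\|e\|_1$ can be as large as $\sqrt{NL^\star}$. We must replace $N$ by $d$ without losing a constant factor. For a flat, define

$$W=\sum_ic_ih_i,\qquad R=\sqrt{mL},\qquad\Psi(F)=W+R.$$

By (2), $W\le R$. Call $F$ *$\eta$-stable* if $\Psi(F_i)\ge(1-\eta/m)\Psi(F)$ for every live row $i$. Write $G_{ij}=u_i^\top u_j$. The next lemma says that, on a stable flat, the directions $u_i$ are on average nearly parallel or nearly orthogonal.

**Lemma 6 (Stable-flat rigidity).** If $0<\eta\le1/8$ and $F$ is $\eta$-stable, then every $h_i$ is positive, $W\ge(1-4\eta)R$, and

$$\sum_{i,j}c_ic_jG_{ij}^2(1-G_{ij}^2)\le17\sqrt\eta\,m.\tag{5}$$

*Proof.* Rescale the labels so that $L=m$, and hence $R=m$. On $F_i$ the two parts of the potential are

$$W_i=\sum_jc_j|h_j-h_iG_{ij}|\sqrt{1-G_{ij}^2},\qquad R_i=\sqrt{(m-1)(m+h_i^2)}\le m-\frac{1-h_i^2}2.$$

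Stability therefore gives

$$W-W_i+\tfrac12(1-h_i^2)\le2\eta.\tag{6}$$

If $h_i=0$, then $W_i\le W$, which contradicts (6). We may thus sum (6) with weights $c_i/h_i$:

$$X+\tfrac12(Z-W)\le2\eta Z,\qquad X=\sum_i\frac{c_i}{h_i}(W-W_i),\quad Z=\sum_i\frac{c_i}{h_i}.\tag{7}$$

For a pair $i,j$, put $t=\min\{h_i/h_j,h_j/h_i\}$, $G=G_{ij}$, $H=\sqrt{1-G^2}$, and

$$\chi_{ij}=t+t^{-1}-2G-\bigl(|t-G|+t^{-1}-G\bigr)H.$$

Symmetrizing the double sum that defines $X$ yields

$$X=\tfrac12\sum_{i,j}c_ic_j\chi_{ij}+\Bigl\|\sum_ic_iu_i\Bigr\|^2.$$

If $t\ge G$, then

$$\chi_{ij}=(t+t^{-1}-2G)(1-H)\ge(1-G)G^2\ge\tfrac12G^2(1-G^2).$$

If $t<G$, the arithmetic–geometric mean inequality gives

$$\chi_{ij}=t(1+H)+t^{-1}(1-H)-2G\ge0,$$

and also $1-G^2\le2(1-t)\le2|\log t|$. Thus $X\ge0$, and in both cases

$$G^2(1-G^2)\le2\chi_{ij}+2G^2\bigl(|\log h_i|+|\log h_j|\bigr).\tag{8}$$

Now (7) implies $Z\le W/(1-4\eta)\le2m$. With $V=\sum_ic_i(h_i+h_i^{-1}-2)$, it follows that

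$$X+\tfrac12V+(m-W)\le4\eta m.$$

All three terms are nonnegative, which proves the bound on $W$.

Finally, sum (8) with weights $c_ic_j$. Use $\sum_jc_jG_{ij}^2=1$, the inequality $(\log h)^2\le h+h^{-1}-2$, and Cauchy–Schwarz. The left side of (5) is at most

$$4X+4\sqrt{mV}\le\bigl(16\eta+4\sqrt{8\eta}\bigr)m\le17\sqrt\eta\,m.\qquad∎$$

### 3.3 From a stable flat to a short residual vector

We will merge nearly parallel rows and repair the error with a few additional rows. The repair uses the lower barrier of Batson, Spielman, and Srivastava [4], with a linear cost as in [7].

**Lemma 7 (One-sided sparsification).** Let $E=\sum_jv_jv_j^\top$, let the costs $\mu_j>0$ have sum $\mu$, and let $\zeta>0$. For every positive integer $k\ge\operatorname{tr}(E)/\zeta$, there are $t_j\ge0$, at most $3k$ of them nonzero, with

$$E\preceq\zeta I+\sum_jt_jv_jv_j^\top,\qquad\sum_jt_j\mu_j\le2\mu.$$

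*Proof.* Assume $E\ne0$. Start at $A=\zeta I$, and maintain $A\succ0$ with $\phi(A):=\operatorname{tr}(EA^{-1})\le k$.

Put $B=A-E/(3k)$. If $EA^{-1}$ has eigenvalues $\lambda_l$, then $0\le\lambda_l\le k$. Hence $B\succ0$, and $EB^{-1}$ has eigenvalues

$$\lambda_l'=\frac{\lambda_l}{1-\lambda_l/(3k)}\in\bigl[\lambda_l,\tfrac32\lambda_l\bigr].$$

Moreover, $\phi(B)-\phi(A)=\sum_l\lambda_l\lambda_l'/(3k)>0$. The numbers

$$U_j=\frac{v_j^\top B^{-1}EB^{-1}v_j}{\phi(B)-\phi(A)}-v_j^\top B^{-1}v_j$$

therefore have sum at least $3k-\frac32k=\frac32k$.

Choose $j$ with $U_j\ge3k\mu_j/(2\mu)$, and put $t=2\mu/(3k\mu_j)$. Since $1/t\le U_j$, the Sherman–Morrison formula gives $\phi(B+tv_jv_j^\top)\le\phi(A)$. Replace $A$ by $B+tv_jv_j^\top$.

After $3k$ steps, $A=\zeta I-E+\sum_jt_jv_jv_j^\top\succ0$, and the total cost is $2\mu$. ∎

**Proposition 8 (Dimension-controlled residuals).** There is $K=K(\epsilon)$ such that, if $d\ge K$, some flat and some weights $\pi_i\ge0$ on its live rows satisfy

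$$\sum_i\pi_iu_iu_i^\top\succeq I_m,\qquad\sum_i\sqrt{\pi_i}\,h_i\le(1+O(\epsilon))\sqrt{dL^\star},\qquad L+\sum_i\pi_ih_i^2\le KL^\star.\tag{9}$$

*Proof.* Set

$$\delta=\epsilon^5,\qquad\eta=(\delta^3/17)^2,\qquad\theta=\tfrac13\,14^{-\lceil2/\eta\rceil},\qquad R_0=\sqrt{dL^\star},$$

and assume $d\ge\theta^{-1}\epsilon^{-3}$.

Start with $F=\mathbb R^d$, where $\Psi\le2R_0$. Evaluate all ratios $\Psi(F_i)/\Psi(F)$ to within $\eta/(4m)$. This either certifies that $F$ is $\eta$-stable or finds a ratio at most $1-\eta/(2m)$. In the second case, pass to that flat. Stop at a certified stable flat or at dimension $\lceil\theta d\rceil$.

*Case 1: the dimension reaches $\lceil\theta d\rceil$.* Then

$$R\le\Psi\le2R_0\Bigl(\frac{m+1}{d+1}\Bigr)^{\eta/2}\le2R_0(3\theta)^{\eta/2}\le R_0/7.$$

Apply Lemma 7 with $v_j=\sqrt{c_j}\,u_j$, costs $c_j(h_j^2+L/m)$, $\zeta=1/2$, and $k=2m$. The weights $\pi_j=2t_jc_j$ satisfy the first inequality in (9). At most $6m$ of them are nonzero, and $\sum_j\pi_jh_j^2\le8L$. Thus

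$$\sum_j\sqrt{\pi_j}\,h_j\le\sqrt{48}\,R\le R_0.$$

*Case 2: the flat is stable.* Lemma 6 and $\Psi\le2R_0$ give $R\le R_0/(1-2\eta)$.

Call row $i$ *good* if $\sum_jc_jG_{ij}^2(1-G_{ij}^2)\le\delta^2$. By (5), the other rows have total $c$-weight at most $\delta m$. Since $\sum_jc_jG_{ij}^2=1$, the neighborhood

$$N_i=\{j:1-G_{ij}^2\le\delta\}$$

of a good row has $c$-weight at least $1-\delta$.

Scan the good rows in increasing order of $h_i$. Keep a row if its neighborhood is disjoint from those of the rows already kept. At most $m/(1-\delta)$ rows are kept. Every good row $j$ has a kept representative $j'$ with

$$h_{j'}\le h_j,\qquad1-G_{jj'}^2\le4\delta.$$

The second inequality follows from the triangle inequality for the sine of the angle between lines.

For a good row put $f_j=u_j-G_{jj'}u_{j'}$. For any other row put $f_j=u_j$ and $j'=j$. Then $E=\sum_jc_jf_jf_j^\top$ has trace at most $5\delta m$. Apply Lemma 7 to the vectors $\sqrt{c_j}\,f_j$, with costs $c_jh_j^2$, $\zeta=\epsilon^2$, and $k=\lceil5\epsilon^3m\rceil\le6\epsilon^3m$. Define

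$$Q_1(z)=\sum_{j\text{ good}}c_j(u_{j'}^\top z)^2,\qquad Q_2(z)=2\sum_jt_jc_j\bigl[(u_j^\top z)^2+(u_{j'}^\top z)^2\bigr].$$

By (2) and the triangle inequality,

$$\|z\|\le\sqrt{Q_1(z)}+\sqrt{z^\top Ez}\le\sqrt{Q_1(z)}+\epsilon\|z\|+\sqrt{Q_2(z)}.$$

Hence

$$\|z\|^2\le\frac{1+\epsilon}{(1-\epsilon)^2}\bigl(Q_1(z)+\epsilon^{-1}Q_2(z)\bigr).$$

Let $\pi_i$ be the coefficient of $(u_i^\top z)^2$ on the right.

The form $Q_1$ uses at most $m/(1-\delta)$ rows, and the sum of its coefficients times $h_i^2$ is at most $L$. For $Q_2$, the corresponding bounds are $36\epsilon^3m$ and $8L$. Applying Cauchy–Schwarz to each part gives

$$\sum_i\sqrt{\pi_i}\,h_i\le\frac{\sqrt{1+\epsilon}}{1-\epsilon}\Bigl(\frac1{\sqrt{1-\delta}}+17\epsilon\Bigr)R\le(1+O(\epsilon))R_0.$$

In both cases $\sum_i\pi_ih_i^2=O(L/\epsilon)$ and $L=R^2/m\le2L^\star/\theta$. This proves the last inequality in (9). ∎

### 3.4 Transfer to risk and running time

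*Proof of Theorem 1.* By Section 2.3, assume $s\ge1$ and $d\ge K$. Take the flat from Proposition 8, and set $\omega_i=\sqrt{\pi_ip_i/c_i}$ for $\pi_i>0$. Then $e_i(w)=\pm\sqrt{\pi_i}(h_i-u_i^\top z)$. The first inequality in (9) supplies the spanning hypothesis of Proposition 5, and gives

$$L_D(w)\le L+\|e(w)-e(w_F)\|_2^2\qquad(w\in F).$$

Apply that proposition with $w^0=w_F$. The resulting point satisfies

$$\frac{L_D(w)}{L^\star}\le K+\Bigl((1+O(\epsilon))\sqrt{\frac d{4s}}+(2+\epsilon^{-1})\sqrt K\Bigr)^2\le(1+O(\epsilon))\frac d{4s}+O(K\epsilon^{-3}).$$

Lemma 4 gives a selection whose risk is larger by at most $L^\star$. Take $\epsilon$ to be a small multiple of $\varepsilon$.

It remains to bound the running time. Each visited flat is defined by input rows, so $L$, $c_i$, $h_i^2$, and $G_{ij}^2$ are rationals of polynomial length. In a rational basis for the directions of $F$, the forms $\|z\|^2$, $c_j(u_j^\top z)^2$, and $c_j(f_j^\top z)^2$ are rational too. Lemma 7 needs only these forms, and its increment for each index is fixed in advance. Rounding each $\omega_i$ up to a rational within a factor $1+\epsilon$ preserves the estimates, after enlarging $K$.

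Proposition 5 requires one convex quadratic program and its multipliers. It also requires decompositions of rational points into vertices or extreme rays of explicit polyhedra. These tasks take polynomial time [11, 15].

After each contraction, express $g|_{I_t}$ by a basic nonnegative solution over the current circuit list. This leaves at most $N$ circuits and preserves the monotonicity of $\sigma_t$. Normalized circuit relations have polynomial length by Cramer's rule, so lengths do not accumulate across stages. Finally, $\tau$ can be chosen of polynomial length, and by (1) so can $M$. ∎

## 4 Hidden selections and the matching hardness

### 4.1 Gap formulas and deficient ranks

We use the PCP theorem in the following form [2, 3]. There is $\gamma_0>0$ such that it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a $\gamma_0$ fraction of the clauses. Call the latter *no-formulas*.

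Let the input formula have $\ell$ clauses and $\nu\le3\ell$ variables, with truth values $\pm1$. Fix $t$ with $(1-\gamma_0)^t\le\epsilon/2$. A *test* is the conjunction of an ordered $t$-tuple of clauses. Suppose the $\ell^t$ tests are repeated cyclically to form a list of length $n\ge\ell^t$. Each occurs at most $2n/\ell^t$ times. Hence, for a no-formula,

$$\text{every assignment satisfies at most }\epsilon n\text{ entries of the list.}\tag{10}$$

Let $A$ be a sufficiently large integer depending only on $\epsilon$. Put $d=A\ell^{t+1}$ and compute $s=s(d)$.

We specify each example by its residual, which is an affine function of the predictor. The *loss* is the sum of squared residuals; dividing by $N$ changes no ratio. Among the coordinates are $\xi_1,\dots,\xi_\nu$, one per Boolean variable. A *reference point* has $\xi\in\{\pm1\}^\nu$ and all other coordinates zero.

Rows called *light* are multiplied by a common positive rational of polynomial length. It is chosen so that their total loss is at most $2^{-d}$ at every reference point. Both constructions contain the light *value rows* $\xi_l-1$ and $\xi_l+1$.

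It is enough to analyze full-rank selections, by an effective form of the translation used in [16, 18].

**Lemma 9 (Excluding rank loss).** Given a full-rank rational dataset and a rational bound, one can translate its labels in polynomial time so that every rank-deficient selection has risk above that bound. The optimal risk and the risks of full-rank selections do not change.

*Proof.* Replace $y_i$ by $y_i+x_i^\top h$, where $h=(M,M^2,\dots,M^d)$. The optimum $w^\star$ and all full-rank fits move by $h$, so their risks are unchanged.

A deficient minimum-norm fit lies in its selected feature span. By Cramer's rule, this span is orthogonal to a nonzero integer vector $v$ with $\|v\|_\infty\le\Delta$, where $\Delta$ has polynomial length. If $M\ge2\Delta+1$, then $|v^\top h|\ge M/2$. The fit is therefore at distance at least $M/(2d\Delta)-\|w^\star\|$ from the translated optimum. The least eigenvalue of the Hessian is at least $2^{-\mathrm{poly}}$, so some $M$ of polynomial length suffices. ∎

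### 4.2 Budgets above $d$: one hidden circuit

Suppose $s\ge1$. We arrange $k=2s$ simplex blocks in a row and join consecutive blocks by *links*. Each link carries a formula. If $k-1\ge\ell^t$, use the cyclic list of tests. Otherwise put the entire input formula on every link. For a no-formula, every assignment satisfies at most $\epsilon k$ links.

**The construction.** We build a directed graph with a ground vertex $0$. Each other vertex $v$ has a coordinate $w_v$, and $w_0=0$. Block $j$ is the cycle

$$0\to b_{j,1}\to\dots\to b_{j,a}\to0.$$

A link with $c$ clauses has junctions $v_0,\dots,v_c$. Link $j$ begins with an arc $b_{j,a}\to v_0$ and ends with an arc $v_c\to b_{j+1,1}$; these arcs are called *diodes*. For each literal of its $i$th clause, add two new vertices and a path

$$v_{i-1}\to u\to u'\to v_i.$$

The middle arc is a *literal arc*, and the outer arcs are diodes. Every link vertex is *pinned* by an arc to ground.

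With $B=k(a+1)$, each arc gives one example:

| Arc | Residual | Scale |
|---|---|---|
| Block arc $u\to v$ | $1+w_u-w_v$ | $1$ |
| Pin arc $v\to0$ | $w_v$ | $8B$ |
| Diode $u\to v$ | $2B+w_u-w_v$ | light |
| Arc $u\to v$ for the literal $\xi_l=\sigma$ | $\sigma\xi_l-\frac12+w_u-w_v$ | light |

The links contain at most $\max\{2ts,\ell^{t+1}\}\le2td/A$ clauses in total. The link vertices and Boolean variables therefore use at most $(16t+3)d/A\le\epsilon d$ coordinates. Choose $a$ as large as the remaining dimension allows, and fill any leftover coordinates with isolated pinned vertices. Then

$$a\ge2,\qquad a+1\ge(1-\epsilon)\frac d{2s}.\tag{11}$$

The residuals in each block sum to $a+1$, so each block has loss at least $a+1$. Every reference point has loss at most $B+2^{-d}$. The optimal loss thus lies in $[B,B+2^{-d}]$.

**Satisfiable formulas.** Take the reference point of a satisfying assignment. Follow a cycle that leaves ground, traverses all blocks in order, crosses each clause through a true literal, and returns to ground.

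Select this cycle, the pin arcs of the vertices off the cycle, and the $\nu$ vanishing value rows. The selected arcs form a connected spanning graph with exactly one cycle. We have therefore selected $d+1$ rows of full rank.

Before scaling, the residuals on the cycle are $1$, $2B$, or $1/2$. The sum of its features involves only $\xi$ and can be cancelled by the selected value rows. All selected rows off the cycle have residual zero. The reference point is thus $(d+1)$-realizable, and Lemma 4 gives

$$\mathrm{OPT}_D(d+1)\le(1+2^{-d})L^\star.$$

**No-formulas.** Consider a full-rank selection of at most $d+s$ rows. We show that its fit has loss at least $(1-2\epsilon)s(a+1)^2$. We may assume that the loss is at most $B^2$.

Then $|w_v|\le1/8$ at pinned vertices, and $|w_v|\le B+1$ at the two ends of each block. So every diode has positive residual. A literal arc with positive residual has $\sigma\xi_l>1/4$. Its literal is therefore true under the assignment $\alpha=\operatorname{sign}\xi$, with zeros resolved arbitrarily.

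The normal equations give a relation $f$ among the unscaled features. It vanishes off the selection and has the sign of the residual on each selected row. Its arc part is a circulation. Decompose this circulation into simple cycles that follow the sign of $f$. Such cycles traverse diodes only forward.

If one of these cycles traverses a literal arc $u\to u'$ backward, it can use neither adjacent diode. It must then be the triangle $0\to u'\to u\to0$. Call these triangles, and the value rows with $f\ne0$, *elementary pieces*. The signed feature sum of each is a nonzero multiple of a single $\xi$-coordinate vector.

Every other cycle uses literal arcs only forward, so its literals are true under $\alpha$. Its feature sum in coordinate $\xi_l$ is consequently zero or has sign $\alpha_l$. If it is nonzero, then an elementary piece for $\xi_l$ must be present, because the total is zero. Adding multiples of such pieces turns the cycle into a linear relation among selected rows, without changing its block arcs.

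Call a maximal interval of blocks joined by links satisfied by $\alpha$ a *run*. A simple cycle remains connected after ground is removed. If it meets two blocks, it crosses every clause of every intervening link through a true literal. Thus its block arcs lie in one run.

Relations obtained in different runs have disjoint nonempty sets of block arcs, so they are linearly independent. The selected rows have at most $s$ independent relations. Hence at most $s$ runs contain a block arc with $f\ne0$. Together these runs contain at most $s+\epsilon k$ blocks.

On each remaining block, $f$ vanishes. Flow conservation at its two ends shows that $f$ also vanishes on the adjacent diodes. These diodes have positive residual, so they are not selected. Full rank now forces at least $a$ of the block's $a+1$ arcs to be selected. Their residuals are zero, which leaves residual $a+1$ on the last arc.

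There are at least $k-s-\epsilon k=(1-2\epsilon)s$ such blocks. By (11), the risk ratio is at least

$$\frac{(1-2\epsilon)s(a+1)^2}{2s(a+1)+2^{-d}}\ge(1-O(\epsilon))\frac d{4s}.$$

### 4.3 Budget $d$: one hidden basis

Suppose $s=0$. A full-rank selection now interpolates all its rows, so the formula must be encoded by equalities.

**The construction.** Put $a=d-\nu\ge(1-\epsilon)d$, and list the tests cyclically as $\varphi_1,\dots,\varphi_a$. Let $\varphi_i$ involve the variables indexed by $v_1<\dots<v_b$, where $b\le3t$. For each assignment $\sigma\in\{\pm1\}^b$ satisfying $\varphi_i$, define

$$g_{i,\sigma}(\xi)=\sum_{l=1}^bi^{\,l-1}(\xi_{v_l}-\sigma_l).$$

This Vandermonde encoding of a conjunction is familiar from hardness proofs for linear systems [1].

Fix $\xi\in\mathbb R^\nu$, a test, and $\sigma$. Unless $\xi$ agrees with $\sigma$, the displayed expression is a nonzero polynomial in $i$ with fewer than $3t$ roots. Over all tests and assignments, such roots account for at most $3t\,8^t\ell^t\le\epsilon a$ indices. If $\xi$ does agree with $\sigma$, then $\operatorname{sign}\xi$ satisfies the test. For a no-formula, (10) therefore gives

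$$\bigl|\{i:g_{i,\sigma}(\xi)=0\text{ for some }\sigma\}\bigr|\le2\epsilon a\qquad\text{for every }\xi\in\mathbb R^\nu.\tag{12}$$

Put $\Delta=(3td\,a^{3t})^d$ and $M=10a^2\Delta^2$. Besides $\xi$, use coordinates $z_1,\dots,z_a$. The dataset contains one simplex block, with residuals

$$r_0=1+\sum_{i=1}^az_i,\qquad r_i=1-z_i\quad(1\le i\le a).$$

It also contains the value rows and the light *test rows*

$$M^{-i}z_i-g_{i,\sigma}(\xi).$$

The block residuals sum to $a+1$, so the optimal loss lies in $[a+1,a+1+2^{-d}]$.

**Satisfiable formulas.** Select the $\nu$ value rows of a satisfying assignment and, for each $i$, the test row that agrees with it. These $d$ rows are independent and interpolate at the corresponding reference point. The risk ratio is at most $1+2^{-d}$.

**No-formulas.** Let $(z,\xi)$ interpolate $d$ independent rows. We may assume that its loss is at most $(a+1)^2$, so $|z_i|\le a+2$. Let $I\subseteq\{1,\dots,a\}$ index the selected block rows other than row $0$.

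Use the coordinates $\zeta_i=M^{-i}z_i$. The selected test and value rows become integer equations. The rows in $I$ become $\zeta_j=M^{-j}$.

If row $0$ is not selected, put $i_*=0$. Otherwise the other selected rows have a one-dimensional kernel, on which $\zeta$ is not identically zero. Let $i_*$ be the largest index for which $\zeta_{i_*}$ is nonzero on that kernel. Replace row $0$ by the equation that fixes $\zeta_{i_*}$ at its actual value. In either case we obtain a nonsingular system with an integer coefficient matrix.

Split its right-hand side to write the solution as

$$(\zeta,\xi)=X^0+\sum_{j\in I}M^{-j}X^j+z_{i_*}M^{-i_*}X^*,$$

omitting the last term if $i_*=0$. Here $X^0$ satisfies the selected test and value equations, and its $\zeta$-coordinates indexed by $I\cup\{i_*\}$ vanish. The vectors $X^j$ and $X^*$ are columns of the inverse matrix.

By Cramer's rule, every nonzero entry of these vectors has absolute value in $[1/\Delta,\Delta]$. The vector $X^*$ spans the kernel above, so its $\zeta_i$-coordinate is zero for $i>i_*$.

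For $i\in\{1,\dots,a\}\setminus(I\cup\{i_*\})$, it follows that

$$z_i=M^iX_i^0+\sum_{j\in I,\ j<i}M^{i-j}X_i^j+\mathrm{err}_i,\qquad|\mathrm{err}_i|\le\frac{(a+4)\Delta}M\le\frac1a.$$

The displayed powers of $M$ are distinct and positive. If any of their coefficients were nonzero, their sum would have absolute value at least $M/(2\Delta)>a+3$. This contradicts $|z_i|\le a+2$. Hence $X_i^0=0$ and $|z_i|\le1/a$.

All $\zeta$-coordinates of $X^0$ therefore vanish. Its $\xi$-part is thus a common zero of the forms $g_{i,\sigma}$ belonging to the selected test rows. By nonsingularity, every index outside $I\cup\{i_*\}$ has a selected test row. Now (12) gives

$$|I|\ge(1-2\epsilon)a-1.$$

The block residuals sum to $a+1$. Apart from $r_{i_*}$, at most $a-|I|$ of them are nonzero, and each of those is at most $1+1/a$. So $r_{i_*}\ge|I|$, and the risk ratio is at least

$$\frac{\bigl((1-2\epsilon)a-1\bigr)^2}{a+2}\ge(1-O(\epsilon))\,d.$$

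*Proof of Theorem 2.* Use Section 4.2 if $s(d)\ge1$ and Section 4.3 if $s(d)=0$. Both datasets have full rank and are constructed in polynomial time. Apply Lemma 9 to exclude deficient selections. The selections exhibited for satisfiable formulas have full rank, so they are unaffected. Take $\epsilon$ to be a small multiple of $\varepsilon$. ∎

## 5 Conclusion

When $s=o(d)$, the simplex-block value gives the leading term of the worst-case risk ratio. Unless $\mathrm P=\mathrm{NP}$, it also gives the leading term of the best efficient approximation factor. Stable flats and circuit contraction attain this value, while a hidden circuit or basis makes any improvement NP-hard.

The results are asymptotic. Our proof gives $C_\varepsilon=\exp(O(\varepsilon^{-30}))$ and does not establish the exact identity $\Gamma_d(d+s)=1+\Phi_{d,s}$. That identity remains open in general, as does the exact approximation threshold at a fixed ratio $s/d$.
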